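# A Short Proof of the Large Sample Limit of the Pseudo-Marginal Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo-marginal algorithm runs a Metropolis–Hastings chain with an unbiased estimate in place of the likelihood. Schmon, Deligiannidis, Doucet and Pitt showed that, as the number of observations grows, the rescaled chain converges weakly to a pseudo-marginal chain with a normal target and with normal noise that does not depend on the parameter. We give a short and elementary proof of this theorem. Once the noise is generated by inverting its distribution function, all the chains can be driven by the same random numbers, and each accept–reject decision eventually coincides with that of the limiting chain. No estimate on transition kernels is required. The argument dispenses with two of the original hypotheses and shows that the finite-dimensional distributions of the parameter converge in total variation.

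## 1 Introduction

When a likelihood cannot be evaluated but can be estimated without bias, the pseudo-marginal algorithm still provides a Markov chain with the correct posterior as its equilibrium marginal (Lin et al. 2000; Beaumont 2003; Andrieu and Roberts 2009). A more precise estimate typically improves mixing but costs more. The standard rules for resolving this trade-off model the error in the log-likelihood as normal, with a law that does not depend on the parameter (Pitt et al. 2012; Doucet et al. 2015; Sherlock et al. 2015).

Schmon et al. (2021, Theorem 1) justified this model by a limit theorem in which the number of observations $T$ tends to infinity and the dimension $d$ is fixed. Their proof, the only one we know of, compares transition operators. It develops weak convergence of random measures on product spaces and derives a general theorem on random Markov chains. It then verifies three conditions: convergence of the invariant distributions, convergence of the kernels in mean, and the Feller property of the limiting kernel.

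We compare trajectories instead. The proof rests on one observation: a strict inequality between two limits eventually holds between the approximating sequences. Applied to the acceptance test, this shows that suitably coupled chains visit exactly the same parameter values up to any fixed time. A single importance weight accounts for their different initial distributions, and a single choice of subsequence deals with the randomness of the data. Apart from basic measure theory, we use only the fact that weak convergence on the real line implies convergence of quantiles.

Section 3 states the theorem, and Section 4 gives the coupling and the three steps of the argument. Their complete proofs form the supplementary material.

## 2 The Pseudo-Marginal Algorithm

### 2.1 Background

Let $p$ be a target density on $\mathbb R^d$ and let $\nu$ be the density of the increments of a random walk proposal. Densities are finite Borel functions and are taken with respect to Lebesgue measure. The noise is the logarithm of the ratio of the positive likelihood estimate to the likelihood. Its law at the parameter value $x$ is given by a Markov kernel $g(\mathrm dz\mid x)$, and unbiasedness means that

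$$\int e^z g(\mathrm dz\mid x)=1\qquad(x\in\mathbb R^d).\tag{1}$$

From the state $(x,z)$, the algorithm draws $\xi\sim\nu$, sets $x'=x+\xi$ and draws $z'\sim g(\cdot\mid x')$. It moves to $(x',z')$ with probability

$$\min\left\{1,\frac{p(x')\,e^{z'}\,\nu(-\xi)}{p(x)\,e^{z}\,\nu(\xi)}\right\}\tag{2}$$

and otherwise stays at $(x,z)$. This update leaves invariant the distribution

$$p(x)\,e^z g(\mathrm dz\mid x)\,\mathrm dx.\tag{3}$$

We write $\mathcal L(p,g)$ for the law of the chain started from (3). It is a probability measure on $(\mathbb R^{d+1})^{\mathbb N}$, which carries the product topology. Along this chain the denominator in (2) is almost surely positive.

### 2.2 Literature review

The construction closest to ours is Algorithm 7 of Nicholls et al. (2012). They couple an asymptotically normal estimator of the log-acceptance ratio to an exactly normal one by matching quantiles, and give two chains the same proposals and uniform variables. They then study how long the chains remain together. Their algorithms refresh the estimate at every step and concern a fixed posterior. We apply the same device when the estimate is part of the state and the posterior varies.

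Writing a pseudo-marginal chain in terms of auxiliary variables with a fixed law is also a known idea (Murray and Graham 2016; Deligiannidis et al. 2018). The latter paper treats random data by passing to almost surely convergent subsequences, as do Schmon et al. (2021). Andrieu and Vihola (2015) couple a pseudo-marginal chain to the chain that uses the exact likelihood. Andrieu and Vihola (2016) place two pseudo-marginal chains on a common space through a martingale coupling of their weights.

For exact likelihoods, the large sample limit of random walk Metropolis is studied by Schmon and Gagnon (2022). Kamatani (2014, Lemma 3) gives a short general criterion: stationary chains converge if the laws of two consecutive states converge in total variation. This does not apply directly to the pair $(x,z)$, because asymptotically normal noise may have a discrete law for every $T$.

## 3 Large Sample Asymptotics of the Pseudo-Marginal Algorithm

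### 3.1 Notation and assumptions

The setting is that of Schmon et al. (2021). The data sequence $\omega$ has law $\mathbb P^Y$. Given the first $T$ observations, $\pi_T^\omega$ is the posterior density on $\Theta\subseteq\mathbb R^d$, and $g_T^\omega(\mathrm dz\mid\theta)$ is the noise kernel, which satisfies (1). Both are jointly measurable in $(\omega,\theta)$.

We write $\varphi(\cdot\,;m,\Lambda)$ for the normal density with mean $m$ and covariance $\Lambda$, and $\gamma_s$ for the normal law with mean $-s^2/2$ and variance $s^2$. The bounded Lipschitz metric, which metrizes weak convergence, is denoted by $d_{\mathrm{BL}}$.

**Assumption 1.** There are a positive definite matrix $\Sigma$, a point $\bar\theta\in\Theta$ and statistics $\hat\theta_T^\omega$ of the first $T$ observations such that, in $\mathbb P^Y$-probability,

$$\int\big|\pi_T^\omega(\theta)-\varphi(\theta;\hat\theta_T^\omega,\Sigma/T)\big|\,\mathrm d\theta\to0,\qquad\hat\theta_T^\omega\to\bar\theta.$$

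**Assumption 2.** The proposal from $\theta$ is $\theta+\xi/\sqrt T$, where $\xi$ has a fixed density $\nu$ on $\mathbb R^d$.

**Assumption 3.** There are a ball $B$ centred at $\bar\theta$ and a function $\sigma\colon\Theta\to[0,\infty)$, continuous and positive at $\bar\theta$, such that, in $\mathbb P^Y$-probability,

$$\varepsilon_T^\omega=\sup_{\theta\in B\cap\Theta}d_{\mathrm{BL}}\big\{g_T^\omega(\cdot\mid\theta),\gamma_{\sigma(\theta)}\big\}\to0.$$

We abbreviate $\sigma(\bar\theta)$ to $\sigma$. For $\theta\notin\Theta$ we set $\pi_T^\omega(\theta)=0$, $\sigma(\theta)=\sigma$ and $g_T^\omega(\cdot\mid\theta)=\gamma_\sigma$. Such proposals are always rejected, so this convention does not alter the chain.

Schmon et al. (2021) make these three assumptions and two more. They require $\nu$ to be continuous, and they require a second uniform central limit theorem, for the equilibrium noise law $e^zg_T^\omega(\mathrm dz\mid\theta)$. We use neither.

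### 3.2 Convergence in the large sample regime

Consider the stationary pseudo-marginal chain for $\pi_T^\omega$ in the coordinate $x=\sqrt T(\theta-\hat\theta_T^\omega)$. By Assumption 2 its proposal increments have density $\nu$. Its law given the data is therefore $\mathcal L(\tilde\pi_T^\omega,\tilde g_T^\omega)$, where

$$\tilde\pi_T^\omega(x)=T^{-d/2}\pi_T^\omega\big(\hat\theta_T^\omega+x/\sqrt T\big),\qquad\tilde g_T^\omega(\cdot\mid x)=g_T^\omega\big(\cdot\mid\hat\theta_T^\omega+x/\sqrt T\big).$$

**Theorem 1.** *Under Assumptions 1, 2 and 3, as $T\to\infty$,*

$$\mathcal L(\tilde\pi_T^\omega,\tilde g_T^\omega)\to\mathcal L\{\varphi(\cdot\,;0,\Sigma),\gamma_\sigma\}$$

*weakly in $\mathbb P^Y$-probability. Moreover, for every $k$, the joint law of the rescaled parameter values at times $0,\dots,k$ converges in total variation, in $\mathbb P^Y$-probability.*

The two assertions mean that the bounded Lipschitz distance and the total variation distance, respectively, tend to zero in probability. Since $e^z\varphi(z;-\sigma^2/2,\sigma^2)=\varphi(z;\sigma^2/2,\sigma^2)$, the limiting chain has initial density

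$$\varphi(x;0,\Sigma)\,\varphi(z;\sigma^2/2,\sigma^2).$$

It proposes noise from $\gamma_\sigma$ and accepts according to (2) with $p=\varphi(\cdot\,;0,\Sigma)$. The first assertion is thus Theorem 1 of Schmon et al. (2021), under weaker hypotheses.

## 4 Outline of the Proof of the Main Result

### 4.1 Coupled Markov chains

We first leave the data aside. Let $(p_n,g_n)$, $1\le n\le\infty$, be non-random target densities and noise kernels satisfying (1), with $p_\infty>0$ everywhere. Write $\mathcal L_n=\mathcal L(p_n,g_n)$, and let $G_n(\cdot\mid x)$ be the distribution function of $g_n(\cdot\mid x)$. For $s=(x,u)\in\mathbb R^d\times(0,1)$, define

$$z_n(s)=\inf\{t:G_n(t\mid x)\ge u\},\qquad h_n(s)=p_n(x)\,e^{z_n(s)},\qquad\psi_n(s)=(x,z_n(s)).$$

We have $z_n(x,u)\le t$ if and only if $u\le G_n(t\mid x)$. Hence $z_n$ is Borel, and $z_n(x,U)\sim g_n(\cdot\mid x)$ when $U$ is uniform on $(0,1)$. By (1), $h_n$ is a probability density.

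Take mutually independent random variables $S\sim h_\infty$ and, for $k\ge1$, $\xi_k\sim\nu$ and $U_k,V_k$ uniform on $(0,1)$. For every $n\le\infty$, start from $S_{n,0}=S$. Given $S_{n,k-1}=(x,u)$, propose $S'_{n,k}=(x+\xi_k,U_k)$. Set $S_{n,k}=S'_{n,k}$ if

$$V_k\,h_n(S_{n,k-1})\,\nu(\xi_k)<h_n(S'_{n,k})\,\nu(-\xi_k),\tag{4}$$

and set $S_{n,k}=S_{n,k-1}$ otherwise. Finally, put

$$\chi_n=\big(\psi_n(S_{n,k})\big)_{k\ge0},\qquad W_n=h_n(S)/h_\infty(S).$$

The weight $W_n$ corrects for starting the $n$th chain from $h_\infty$ instead of $h_n$.

**Lemma 1.** *For every $n\le\infty$ and every bounded measurable $F$ on $(\mathbb R^{d+1})^{\mathbb N}$,*

$$\int F\,\mathrm d\mathcal L_n=E\{W_nF(\chi_n)\}.$$

### 4.2 Convergence of the coupled chains

While two of these chains are in the same state they receive the same proposal, so the test (4) evaluates their target densities at the same two points. Pointwise convergence is therefore enough, and no continuity is involved.

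**Theorem 2.** *In the setting of Section 4.1, suppose that, for Lebesgue almost every $x$,*

$$p_n(x)\to p_\infty(x),\qquad g_n(\cdot\mid x)\to g_\infty(\cdot\mid x)\ \text{ weakly}.\tag{5}$$

*Then $\mathcal L_n\to\mathcal L_\infty$ weakly and, for every $k$, the joint law of the parameter values at times $0,\dots,k$ converges in total variation.*

No hypothesis on the equilibrium noise is needed because $W_n\to1$ almost surely and $E(W_n)=1$, which forces convergence in mean. This is Scheffé's argument, and the resulting shift of the noise mean from $-\sigma^2/2$ to $\sigma^2/2$ is the one familiar from Le Cam's third lemma (van der Vaart 1998, Chapter 6).

### 4.3 Application to the pseudo-marginal algorithm

It remains to obtain (5) from assumptions that hold only in probability.

**Proposition 1.** *Under Assumptions 1 and 3, every subsequence of the positive integers has a further subsequence $(T_n)$ such that, for $\mathbb P^Y$-almost every $\omega$, condition (5) holds with*

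$$p_n=\tilde\pi_{T_n}^\omega,\qquad g_n=\tilde g_{T_n}^\omega,\qquad p_\infty=\varphi(\cdot\,;0,\Sigma),\qquad g_\infty(\cdot\mid x)=\gamma_\sigma.$$

Applying Theorem 2 to each such $\omega$ shows that the distances in Theorem 1 tend to zero almost surely along $(T_n)$. A sequence of random variables tends to zero in probability if every subsequence has a further subsequence along which it does so almost surely. This proves Theorem 1.

## Supplementary Material

## S1 Proofs of Section 4

### S1.1 Proof of Lemma 1

Suppose for the moment that $S$ has density $h_n$. For bounded measurable $f$,

$$\int f\{\psi_n(s)\}\,h_n(s)\,\mathrm ds=\iint f(x,z)\,p_n(x)\,e^zg_n(\mathrm dz\mid x)\,\mathrm dx,$$

so $\chi_n$ starts from (3). Condition on the first $k-1$ steps and write $\psi_n(S_{n,k-1})=(x,z)$ and $\psi_n(S'_{n,k})=(x',z')$. Then $x'=x+\xi_k$ and, given also $\xi_k$, we have $z'=z_n(x',U_k)\sim g_n(\cdot\mid x')$. The test (4) reads

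$$V_k\,p_n(x)\,e^z\,\nu(\xi_k)<p_n(x')\,e^{z'}\,\nu(-\xi_k),$$

so the proposal is accepted with probability (2). Thus $\chi_n$ has law $\mathcal L_n$.

Now $\chi_n$ is a measurable function of $S$ and of the sequence $(\xi_k,U_k,V_k)_{k\ge1}$, which is independent of $S$. Drawing $S$ from $h_\infty>0$ and multiplying by $h_n(S)/h_\infty(S)$ therefore leaves the expectation of $F(\chi_n)$ unchanged. ∎

### S1.2 Proof of Theorem 2

If probability measures on $\mathbb R$ converge weakly, their quantile functions converge at every continuity point of the limiting quantile function (van der Vaart 1998, Lemma 21.2). By monotonicity, this excludes at most countably many points. By (5) and Fubini's theorem, the Borel set

$$C=\{s:\ z_n(s)\to z_\infty(s)\ \text{and}\ h_n(s)\to h_\infty(s)\}$$

therefore has a Lebesgue null complement in $\mathbb R^d\times(0,1)$.

With probability one, the following hold at every step $k\ge1$ of the limiting chain.

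(a) *The points $S_{\infty,k-1}$ and $S'_{\infty,k}$ belong to $C$.* Indeed, $S$ and all the proposals have Lebesgue densities, and every state is either $S$ or a proposal.

(b) *The two sides of (4) are unequal for $n=\infty$.* Indeed, $V_k$ is uniform and independent of $(S_{\infty,k-1},\xi_k,U_k)$, and its coefficient in (4) is almost surely positive.

Fix an outcome for which (a) and (b) hold. We claim that, for every $k\ge0$,

$$S_{n,k}=S_{\infty,k}\quad\text{for all sufficiently large }n.\tag{6}$$

This is true for $k=0$. Suppose it is true for $k-1$. Then, for large $n$, both $S_{n,k-1}=S_{\infty,k-1}$ and $S'_{n,k}=S'_{\infty,k}$. By (a), the two sides of (4) converge to their values for $n=\infty$. By (b), these limits are unequal. The test thus has the same result for all large $n$ as for $n=\infty$, which proves (6).

By (6) and (a), $\psi_n(S_{n,k})\to\psi_\infty(S_{\infty,k})$ for every $k$. Hence $\chi_n\to\chi_\infty$ almost surely in the product topology. Also $W_n\to1$ almost surely by (a), and $E(W_n)=1$, so bounded convergence gives

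$$E|W_n-1|=2E\{(1-W_n)^+\}\to0.$$

For measurable $F$ with $|F|\le1$, Lemma 1 yields

$$\left|\int F\,\mathrm d\mathcal L_n-\int F\,\mathrm d\mathcal L_\infty\right|\le E|W_n-1|+E|F(\chi_n)-F(\chi_\infty)|.$$

If $F$ is continuous, the last term tends to zero by bounded convergence, which proves weak convergence. If instead $F$ depends only on the parameter values at times $0,\dots,k$, the last term is at most $2\,\mathrm{pr}(S_{n,j}\ne S_{\infty,j}\text{ for some }j\le k)$. This bound does not depend on $F$ and tends to zero by (6), which proves convergence in total variation. ∎

### S1.3 Proof of Proposition 1

By Assumptions 1 and 3 and a change of variables,

$$\delta_T^\omega=\int\big|\tilde\pi_T^\omega(x)-\varphi(x;0,\Sigma)\big|\,\mathrm dx+\|\hat\theta_T^\omega-\bar\theta\|+\varepsilon_T^\omega$$

tends to zero in probability. Within the given subsequence, choose increasing $T_n$ such that $\mathbb P^Y(\delta_{T_n}^\omega>2^{-n})\le2^{-n}$. By the Borel–Cantelli lemma, $\sum_n\delta_{T_n}^\omega<\infty$ for almost every $\omega$. Fix such an $\omega$.

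The function $\sum_n|p_n-p_\infty|$ has a finite integral. It is thus finite almost everywhere, so $p_n\to p_\infty$ almost everywhere.

For any $x$, the points $\theta_n=\hat\theta_{T_n}^\omega+x/\sqrt{T_n}$ converge to $\bar\theta$ and hence lie in $B$ for large $n$. For those $n$,

$$d_{\mathrm{BL}}\{g_n(\cdot\mid x),\gamma_\sigma\}\le\delta_{T_n}^\omega+d_{\mathrm{BL}}\{\gamma_{\sigma(\theta_n)},\gamma_\sigma\}.$$

The right-hand side tends to zero because $\sigma(\theta_n)\to\sigma$. This proves (5). ∎
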